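# Model Selection and Sharp Minimaxity for General Sparsity, Loss and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact asymptotic minimax risk for estimating a mean vector over any sufficiently sparse solid parameter set. No symmetry among the coordinates is assumed, the loss is $l_r$ for any $0<r<\infty$, and the noise has tails $\exp\{-(1+o(1))|x|^\alpha/\alpha\}$ for any $\alpha>0$. The risk is the expected size of the largest parameter that fits coordinatewise under the noise, and a randomized model selection rule attains it. The same functional decides which oracle inequalities are possible.

We also determine how far the formula extends to all solid sets in $\mathbb R^n$. It is correct up to a constant factor if and only if $r\le\alpha$. For $r>\alpha$ its worst-case ratio to the minimax risk is $(1+o(1))\log^*n$, the iterated logarithm. With unequal noise levels this ratio has exact order $(\log n)^{r/(r+\alpha)}$. For normal, Laplace and logistic noise, model selection remains sharp minimax on sparse sets even where the formula fails.

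**Keywords:** minimax estimation; model selection; non-Gaussian noise; oracle inequality; sharp asymptotic minimaxity; structured sparsity.

**AMS Subject Classification:** Primary 62C20, Secondary 62G20.

# 1 Introduction

Suppose that we observe
$$y_i=\theta_i+z_i,\qquad i=1,\dots,n, \tag{1}$$
where the $z_i$ are independent with a known density $f$. We wish to estimate $\theta$ under the loss $\ell(\hat\theta-\theta)$, where
$$\ell(a)=\sum_{i=1}^n w_i|a_i|^r,\qquad 0<r<\infty .$$
The main case is $w_i\equiv1$. Unequal noise levels $\sigma_i$, as in inverse problems, reduce to (1) with $w_i=\sigma_i^r$. The minimax risk over $\Theta$ is $R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\,\ell(\hat\theta-\theta)$, with randomized estimators allowed.

For normal noise, the sharp asymptotics of $R$ over sparse $l_p$ and weak $l_p$ balls were found by Donoho and Johnstone (1994b) and Johnstone (1994). Abramovich, Benjamini, Donoho and Johnstone (2006) attained them adaptively, for $r\le2$, by false discovery rate thresholding. Wu and Zhou (2013) proved that least squares with the penalty $ck\log(n/k)$ on the model size $k$ is sharp minimax under quadratic loss exactly when $c=2$. Jiang and Zhang (2013) extended sharp adaptation to much sparser balls.

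All of these parameter sets are invariant under permutations, and the problem comes down to choosing one threshold. Groups, trees and subgraphs have no such invariance. The theory of Barron, Birgé and Massart (1999) and Birgé and Massart (2001) covers them, but it gives upper bounds without sharp constants. Wu and Zhou asked for a general theory at the critical value $c=2$. Behind this lie two broader questions. What replaces $2k\log(n/k)$ when the sparsity pattern, the loss and the noise are general? And is it still enough to select a model?

We study these questions for *solid* sets: nonempty sets such that $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. With absolute values and minima taken coordinatewise, define
$$H(\Theta)=\mathbb E\sup_{\theta\in\Theta}\ell(|\theta|\wedge|z|),\qquad d(\theta)=\ell(|\theta|\wedge1),\qquad D(\Theta)=\sup_{\theta\in\Theta}d(\theta). \tag{2}$$
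The quantity $D$ is the largest ideal risk, in the sense of Donoho and Johnstone (1994a). For normal noise and quadratic loss it determines $R$ up to a factor $\log n$. The quantity $H$ measures the largest parameter that can be hidden under the noise. We regard $\Theta$ as sparse when $D$ is small compared with $H$. For $k$-sparse vectors, normal noise and quadratic loss, $D=k$ and $H\sim2k\log(n/k)$ as $k/n\to0$.

Our first result is that $R\sim H$ on sparse solid sets, and that a model selection rule attains this value. For unit weights and noise with tail exponent $\alpha$, the required sparsity is $H/D\to\infty$ when $r\le\alpha$, and $H/D\gg(\log\log n)^{r/\alpha}$ when $r>\alpha$.

The change at $r=\alpha$ is real, and the classical problem $r=\alpha=2$ lies exactly on the boundary. Hiding a coordinate of height $\lambda$ takes about $\lambda^\alpha/\alpha$ nats of uncertainty about its position, and produces a loss $\lambda^r$. If $r>\alpha$, a crowd of low coordinates involves far more information than one high coordinate with the same total loss. The crowd may be detectable although none of its members can be located, and it can then give away the high coordinate. We show that the largest possible gain from this effect is a factor $(1+o(1))\log^*n$. Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most one. Quadratic loss with Laplace noise is already in this regime.

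Section 2 defines the procedure and Section 3 states the main results. Section 4 gives examples and discusses related work. All proofs are in Section 5.

# 2 Model Selection Procedures

Throughout, $f$ is symmetric, continuous and positive, and for some $\alpha>0$,
$$-\log f(x)\sim\psi(x):=|x|^\alpha/\alpha,\qquad |x|\to\infty. \tag{3}$$
The standard normal density has $\alpha=2$. The Laplace and logistic densities have $\alpha=1$. We normalize the weights so that $1\le w_i\le W$, and write $w(S)=\sum_{i\in S}w_i$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere.

A *selection rule* is an estimator of the form $y_{\hat M}$, where the model $\hat M\subset\{1,\dots,n\}$ may depend on the data and on auxiliary randomness.

To treat minimaxity and adaptation together, call $\rho:\mathbb R^n\to[0,\infty]$ a *benchmark* if $\rho(0)<\infty$ and $\rho(\theta')\le\rho(\theta)$ whenever $|\theta'|\le|\theta|$. For $v\in[0,\infty)^n$ put
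$$G(v)=\sup_\theta\{\ell(|\theta|\wedge v)-\rho(\theta)\},\qquad H(\rho)=\mathbb E\,G(|z|). \tag{4}$$
The function $G$ is continuous and nondecreasing, and $-\rho(0)\le G(v)\le\ell(v)$. If $\rho$ is $0$ on a solid set $\Theta$ and $\infty$ elsewhere, then $H(\rho)=H(\Theta)$.

The procedure uses a small number $\delta\in(0,1)$ and a constant $K=K(\delta,r,f)$, specified in Lemma 1.

**(A).** Generate an independent copy $z'$ of the noise, to serve as a decoy. Set
$$x_i=\max\{|y_i|,(1+\delta)|z_i'|\},\qquad v_i=\frac{(x_i-K)_+}{1+2\delta}.$$

**(B).** Minimize a penalized lack of fit, breaking ties in a fixed order:
$$\hat S=\arg\min_S\,\{G(v_{S^c})+Kw(S)\}. \tag{5}$$

**(C).** Keep the selected coordinates that beat their decoys:
$$\hat\theta_i=y_i\,I\{i\in\hat S,\ |y_i|=x_i\}. \tag{6}$$

The first term of (5) is the largest signal that could remain in the discarded coordinates. It takes the place of the residual sum of squares. Because it already reflects the structure of the parameter set, a penalty linear in the model size suffices. Step (C) removes most false selections, since a large value of $x_i$ at a null coordinate almost always comes from the decoy.

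# 3 Theoretical Properties

Constants $c$ and $C$ in this section depend only on $f$ and $r$, and $C_\varepsilon$ may also depend on $\varepsilon\in(0,1)$. Define
$$\Lambda=\big(1+\log W+I\{r>\alpha\}\log\log 3n\big)^{r/\alpha}.$$
In particular, $\Lambda=1$ for unit weights and $r\le\alpha$.

**Theorem 1** *For every $n$, every solid $\Theta\subset\mathbb R^n$ and every $\varepsilon$,*
$$(1-\varepsilon)H(\Theta)-C_\varepsilon\Lambda D(\Theta)\le R(\Theta)\le(1+\varepsilon)H(\Theta)+C_\varepsilon D(\Theta).$$
*The rule (6), with $\delta$ depending only on $\varepsilon$ and $r$, attains the upper bound. Consequently, along any sequence of problems with*
$$\Lambda D(\Theta_n)=o(H(\Theta_n)), \tag{7}$$
*we have $R(\Theta_n)\sim H(\Theta_n)$, and (6) is sharp asymptotically minimax if $\delta\to0$ slowly enough.*

For the $l_p$ and weak $l_p$ balls of Wu and Zhou (2013), with $p<r$, the ratio $H/D$ grows at least like a power of $\log n$. Thus (7) holds throughout their range of radii.

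Theorem 1 is a special case of a criterion for oracle inequalities. Up to lower order terms, a benchmark $\rho$ can be attained if and only if $H(\rho)\le0$.

**Theorem 2** *Let $\rho$ be a benchmark.*

*(i) If $(1+\delta)(1+2\delta)^r\le1+\varepsilon$, then the rule (6) satisfies, for all $\theta$,*
$$\mathbb E_\theta\,\ell(\hat\theta-\theta)\le(1+\varepsilon)\{\rho(\theta)+H(\rho)\}+C_\varepsilon d(\theta).$$

*(ii) If some estimator has risk at most $\rho(\theta)$ for all $\theta$, then*
$$H\big((1+\varepsilon)\rho+C_\varepsilon\Lambda d\big)\le1 .$$

**Corollary 1** *Let the weights be one, and let $\Theta_1,\Theta_2,\dots$ be solid subsets of $\mathbb R^n$. A single rule of the form (6) satisfies, for all $j$,*
$$\sup_{\theta\in\Theta_j}\mathbb E_\theta\,\ell(\hat\theta-\theta)\le(1+\varepsilon)H(\Theta_j)+C_\varepsilon\big\{D(\Theta_j)+[\log(j+1)]^{\max(1,r/\alpha)}\big\}.$$

For a finite nested family of any size, let $\Theta_j$ be its largest member with $H+D\le j$, or $\{0\}$ if there is none. The last term is then only a power of $\log H$. Sharp adaptation therefore holds over all members that satisfy (7) and $H\to\infty$.

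We next drop the sparsity condition. Let $\Gamma_n$ be the supremum of $H(\Theta)/R(\Theta)$ over solid sets $\Theta\ne\{0\}$ in $\mathbb R^n$, with unit weights. Let $\Gamma_n^w$ be the supremum over the weights as well.

**Theorem 3** *We always have $R(\Theta)\le CH(\Theta)$. In the other direction, as $n\to\infty$:*

*(i) If $r\le\alpha$, then $\Gamma_n\le C$.*

*(ii) If $r>\alpha$, then $\Gamma_n\sim\log^*n$. Moreover, in arbitrarily large dimensions there are solid sets with $H/D\ge c(\log\log n)^{r/\alpha}$ and $H/R\ge3/2$.*

*(iii) For all $r$ and $\alpha$, $\Gamma_n^w\asymp(\log n)^{r/(r+\alpha)}$.*

By (ii), the factor $(\log\log n)^{r/\alpha}$ in (7) cannot be replaced by anything of smaller order. For Gaussian inverse problems with quadratic loss, (iii) gives a worst-case ratio of exact order $\sqrt{\log n}$.

A failure of the formula need not be a failure of model selection. The noise is *self-decomposable* if, for every $s\in(0,1)$, there is a variable $\xi$ independent of $z_1$ such that $sz_1+\xi$ has density $f$. The normal, Laplace and logistic laws have this property.

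**Theorem 4** *Suppose the noise is also self-decomposable. If some estimator has risk at most a benchmark $\rho$, then some selection rule has risk at most $(1+\varepsilon)\rho+C_\varepsilon d$. Hence, for all $r$ and all weights, selection rules achieve sharp asymptotic minimaxity over any solid sets with $D=o(R)$.*

# 4 Discussion

We evaluate the risk for two kinds of structured sparsity, state the limits of the theory, and relate it to earlier work.

## 4.1 Families of supports

Take unit weights. For a family $\mathcal S$ of subsets of $\{1,\dots,n\}$, let $\Theta(\mathcal S)$ consist of the vectors that vanish outside some member of $\mathcal S$. Then
$$H=\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}|z_i|^r,\qquad D=\max_{S\in\mathcal S}|S|.$$
When $r=\alpha$, only the number of supports matters, however they overlap.

**Proposition 1** *If $r=\alpha$ and $\log|\mathcal S|/\max_{S\in\mathcal S}|S|\to\infty$, then $R(\Theta(\mathcal S))\sim\alpha\log|\mathcal S|$.*

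This accounts for the form of the penalty $2k\log(n/k)$. For $r>\alpha$, counting no longer determines the risk.

**Proposition 2** *Index the coordinates by the edges of the complete graph on $N$ vertices. Let $\mathcal S$ be the set of copies of a fixed graph with $V\ge2$ vertices, no isolated vertices, and a maximum matching of $\nu$ edges. For $r\ge\alpha$, as $N\to\infty$,*
$$R(\Theta(\mathcal S))\sim\big(2^{r/\alpha}\nu+V-2\nu\big)(\alpha\log N)^{r/\alpha}.$$

For example, paths and stars with three edges both have of order $N^4$ copies. Under quadratic loss and normal noise, both have risk asymptotic to $8\log N$. Under Laplace noise the risks are asymptotic to $8\log^2N$ and $6\log^2N$, respectively.

## 4.2 Scope of the results

The rule (6) uses the noise law, and we make no claim that (5) can be solved quickly for a general set. We do not analyze the penalized least squares criterion itself. Polynomial tails are excluded by (3). When $H\asymp D$, our results give the order of the risk but not its constant. In the examples of Theorem 3 the risk depends on detection problems inside $\Theta$, and we have no general formula for it.

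## 4.3 Relations to earlier work

Donoho, Liu and MacGibbon (1990) showed that the hardest rectangle gives the order of the Gaussian quadratic risk over orthosymmetric, quadratically convex sets. Donoho (1995) bounded the risk over solid sets by optimal recovery at the deterministic noise levels $1$ and $\sqrt{2\log n}$. Formula (2) is his optimal recovery error at the random noise levels $|z_i|$.

Neykov (2023) characterized the Gaussian quadratic risk over bounded convex sets by local entropy, up to constants. Abramovich and Grinshtein (2013) obtained rates under structural constraints on the support. Thresholding with non-Gaussian noise was studied by Averkamp and Houdré (2003) and Donoho and Jin (2006).

Several ideas in our proofs come from elsewhere.

- The decoys resemble the knockoffs of Barber and Candès (2015).
- The added noise in Theorem 4 is a version of the duplication device of Nemirovski (2000).
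- The condition $H(\rho)\le0$ is in the spirit of the risk hulls of Cavalier and Golubev (2006).
- Lemma 2 adapts the planting argument in the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022). Its exponentially small right side is what allows us to treat $r>\alpha$.
- The counting inequality behind Proposition 1 is due to Barvinok and Samorodnitsky (2007).
- That sparse signals can be detected before they can be located is familiar from Ingster (1997) and Donoho and Jin (2004).

# 5 Proofs

Section 5.1 states the lemmas and Section 5.2 outlines their use. The theorems are proved in Section 5.3 and the remaining statements in Section 5.4.

From now on, constants may depend on $f$, $r$, $\varepsilon$ and $\delta$. They never depend on $n$, the weights, the parameter set or the benchmark.

## 5.1 Technical lemmas

Write $\bar F(t)=\mathbb P(|z_1|>t)$. By (3), for every fixed $\gamma\in(0,1)$ and all $t\ge0$,
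$$C_\gamma^{-1}e^{-(1+\gamma)\psi(t)}\le f(t),\ \bar F(t)\le C_\gamma e^{-(1-\gamma)\psi(t)}. \tag{8}$$
We also use
$$(a+b)^r\le(1+\delta)a^r+C_\delta b^r\quad(a,b\ge0),\qquad \ell(|\theta|\wedge\tau)\le\tau^rd(\theta)\quad(\tau\ge1). \tag{9}$$

Lemma 1 describes the effect of the decoy on a small coordinate.

**Lemma 1** *For $K$ large enough, the following hold whenever $|\theta_i|\le1$. The variable $v_i$ is stochastically smaller than $|z_i|$, and*
$$\mathbb E\big[\,|z_i|^rI\{|y_i|=x_i\}\mid x_i\big]\le K.$$

Call a random vector $u$ *hidden* if it takes finitely many values and $0\le u\le|z'|$ for some copy $z'$ of the noise. Setting some coordinates of a hidden vector to zero leaves it hidden. For every benchmark,
$$H(\rho)=\sup_{u\text{ hidden}}\mathbb E\{\ell(u)-\rho(u)\}. \tag{10}$$
Indeed, $\rho$ is monotone and $\ell$ is continuous, so $G(|z'|)$ is the supremum of $\ell(a)-\rho(a)$ over rational vectors $0\le a\le|z'|$. Enumerate the nonnegative rational vectors, starting with zero. Take the best admissible one among the first $N$, and apply monotone convergence.

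Lemma 2 shows that a slightly shrunken hidden vector cannot be located in fresh noise.

**Lemma 2** *Given $\delta\in(0,1)$, there are $c,\tau_0>0$ with the following property. Let $u$ be hidden with support $B$, and suppose $u_i\ge\tau\ge\tau_0$ on $B$. Let $y=(1-\delta)u+z$ with $z$ independent of $u$, and put $p_i=\mathbb P(i\in B\mid y)$. Then*
$$\mathbb E\sum_ip_iu_i^\alpha\le e^{-c\tau^\alpha}\,\mathbb E|B|.$$

Lemma 3 turns this into a lower bound. It applies when the loss per unit of information, $w_iu_i^{r-\alpha}$, does not vary too much.

**Lemma 3** *Given $\varepsilon$, there are $c_*>0$ and $\tau_0\ge1$ with the following property. Let $u$ be hidden, $\tau\ge\tau_0$ and $a>0$. Suppose that whenever $u_i\ne0$,*
$$u_i\ge\tau,\qquad w_i\ge a,\qquad w_iu_i^{r-\alpha}\le a\,e^{c_*\tau^\alpha}. \tag{11}$$
*If some estimator has risk at most a benchmark $\rho$, then $\mathbb E\ell(u)\le(1+\varepsilon)\mathbb E\rho(u)$.*

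Lemma 4 is the usual rectangle bound.

**Lemma 4** *For every solid set, $D\le C\min(R,H)$.*

The last lemma concerns a recursive construction. Given $\lambda_1,\dots,\lambda_J\ge1$ and positive integers $m_2,\dots,m_J$, put
$$N_j=\lceil\lambda_j/\bar F(\lambda_j)\rceil,\qquad A_1=\lambda_1^r,\qquad A_j=m_jA_{j-1}.$$
The coordinates of the set $\Xi_j$ form $N_j$ blocks. Each block has one *leader* coordinate of weight $A_j/\lambda_j^r$. For $j\ge2$, each block also has $m_j$ copies of the weighted coordinates of $\Xi_{j-1}$.

A vector belongs to $\Xi_j$ if it vanishes outside one block, the leader of that block lies in $[-\lambda_j,\lambda_j]$, and each copy in that block carries an element of $\Xi_{j-1}$. These sets are solid. Their dimensions are $n_1=N_1$ and $n_j=N_j(1+m_jn_{j-1})$. By (8), $\log N_j\asymp\lambda_j^\alpha$ for large $\lambda_j$.

**Lemma 5** *Given $\varepsilon$, there are constants $\lambda_0$ and $C_*\ge1$ with the following property. If all $\lambda_j\ge\lambda_0$ and*
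$$m_j\ge C_*N_{j-1}\log N_j,\qquad 2\le j\le J, \tag{12}$$
*then, with $C$ independent of $J$,*
$$\frac{H(\Xi_J)}{A_J}\ge\sum_{j=1}^J(1-e^{-\lambda_j}),\qquad \frac{D(\Xi_J)}{A_J}=\sum_{j=1}^J\lambda_j^{-r},$$
$$\frac{R(\Xi_J)}{A_J}\le1+\varepsilon+C\sum_{j=1}^J\big(\lambda_j^{-r}+jN_j^{-1/2}\big).$$

## 5.2 An outline of the proofs

For the upper bounds we compare $\hat S$ with the set of large coordinates of $\theta$ and use Lemma 1. For the lower bounds we take a hidden vector as a prior. After its low coordinates are discarded, Lemma 3 applies to essentially all of the rest. This gives Theorems 1 and 2.

Without sparsity the low coordinates cannot be discarded. We then cut the hidden vector into pieces that satisfy (11), and the number of pieces bounds $H/R$. Lemma 5 shows that this count cannot be improved, which gives Theorem 3. Theorem 4 is a direct reduction.

## 5.3 Proofs of Theorems

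### 5.3.1 Upper bounds for Theorems 1 and 2

Fix $\theta$ with $\rho(\theta)<\infty$, and let $B=\{i:|\theta_i|>1\}$. Then $d(\theta)=w(B)+\ell(\theta_{B^c})$.

For $i\notin B$,
$$|\hat\theta_i-\theta_i|^r\le|\theta_i|^r+|z_i|^rI\{i\in\hat S,\ |y_i|=x_i\}.$$
The set $\hat S$ is a function of $x$, and the pairs $(z_i,z_i')$ are independent. By Lemma 1, these coordinates contribute at most $d(\theta)+K\mathbb Ew(\hat S)$ to the risk.

For $i\in B\cap\hat S$, the error is $|z_i|$ if the coordinate is kept. Otherwise it is $|\theta_i|\le|z_i|+2|z_i'|$. These coordinates contribute at most $Cw(B)$.

For $i\in B\setminus\hat S$, the error is $|\theta_i|$. Since $|\theta_i|\le x_i+|z_i|$,
$$|\theta_i|\le(1+2\delta)(|\theta_i|\wedge v_i)+K+|z_i|.$$
By (9), these coordinates contribute at most $(1+\varepsilon)\mathbb E\ell(|\theta|\wedge v_{\hat S^c})+Cw(B)$.

Adding the three contributions, and using first (4) and then (5), we obtain
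$$\begin{aligned}\mathbb E\ell(\hat\theta-\theta)&\le(1+\varepsilon)\big\{\rho(\theta)+\mathbb E[G(v_{\hat S^c})+Kw(\hat S)]\big\}+Cd(\theta)\\&\le(1+\varepsilon)\big\{\rho(\theta)+\mathbb EG(v_{B^c})+Kw(B)\big\}+Cd(\theta).\end{aligned}$$
The coordinates of $v_{B^c}$ are independent and stochastically smaller than those of $|z|$. Hence $\mathbb EG(v_{B^c})\le H(\rho)$, which proves Theorem 2(i). Taking $\rho=0$ on $\Theta$ and $\infty$ elsewhere gives the upper bound in Theorem 1.

### 5.3.2 Lower bounds for Theorems 1 and 2

By (8), we can choose $\bar\tau=(C\log(3nW))^{1/\alpha}$ so that
$$nW\,\mathbb E|z_1|^rI\{|z_1|>\bar\tau\}\le1. \tag{13}$$
Let $u$ be hidden, and put $\tau=(C_\varepsilon\Lambda)^{1/r}$. Obtain $u'$ from $u$ by setting to zero the coordinates below $\tau$ and, if $r>\alpha$, those above $\bar\tau$.

On the support of $u'$, the quantity $w_iu_i^{r-\alpha}$ is at most $W$ if $r\le\alpha$, and at most $W\bar\tau^{r-\alpha}$ otherwise. In both cases its logarithm is at most $C\Lambda^{\alpha/r}$. So $u'$ satisfies (11) with $a=1$ when $C_\varepsilon$ is large. By (9), (13) and Lemma 3,
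$$\mathbb E\ell(u)\le\mathbb E\ell(u')+\tau^r\mathbb Ed(u)+1\le\mathbb E\{(1+\varepsilon)\rho(u)+C_\varepsilon\Lambda d(u)\}+1.$$
Together with (10), this proves Theorem 2(ii).

Now take $\rho=R'$ on $\Theta$ and $\infty$ elsewhere, and let $R'\downarrow R(\Theta)$. This gives
$$H\le(1+\varepsilon)R+C_\varepsilon\Lambda D+1.$$
If $D\ge1$, the last term is absorbed in the one before it. If $D<1$, every coordinate of every $\theta\in\Theta$ is less than one in absolute value, so $H\le D$. The lower bound in Theorem 1 follows in both cases. Its last assertion follows by letting $\varepsilon\to0$ slowly.

### 5.3.3 Proof of Theorem 3

The inequality $R\le CH$ and part (i) follow from Theorem 1 and Lemma 4. For the other upper bounds we may assume $D\ge1$, since otherwise $H\le D\le CR$. By (10), it suffices to bound $\mathbb E\ell(u)$ for a hidden vector $u$ with values in $\Theta$. Let $\bar\tau$ be as in (13) with $W=1$.

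**Upper bound in (ii).** Start from a large constant $\tau_0$, and set
$$\tau_{j+1}=\exp\{c_*\tau_j^\alpha/(r-\alpha)\}.$$
The part of $u$ with values in $[\tau_j,\tau_{j+1})$ satisfies (11) with $a=1$ and $\tau=\tau_j$. It therefore contributes at most $(1+\varepsilon)R$.

Put $c'=c_*\alpha/(r-\alpha)$ and $t_j=c'\tau_j^\alpha/2$. For large $\tau_0$ we have $t_0\ge1$ and $t_{j+1}=(c'/2)e^{2t_j}\ge e^{t_j}$. Thus $t_J\ge n$ for $J=\log^*n$, and so $\tau_J>\bar\tau$ for large $n$. By (9), (13) and Lemma 4,
$$H\le(1+\varepsilon)R\log^*n+\tau_0^rD+1\le\{(1+\varepsilon)\log^*n+C_\varepsilon\}R.$$

**Upper bound in (iii).** Take $\varepsilon=1/2$ and $\tau=(\log n)^{1/(r+\alpha)}$, with $n$ large. Coordinates with $u_i<\tau$ contribute at most $\tau^rD$. Every other coordinate has $w_i\le D$. Among these, the ones with $u_i>\bar\tau$ contribute at most $D$ by (13), and the ones with $w_i<D/n$ contribute at most $D\,\mathbb E|z_1|^r$.

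Divide $[D/n,D]$ into intervals whose endpoints have ratio at most $e^{c_*\tau^\alpha/2}$. At most $1+2\log n/(c_*\tau^\alpha)\le C\tau^r$ intervals are needed. For large $n$ we have $\bar\tau^{(r-\alpha)_+}\le e^{c_*\tau^\alpha/2}$. Hence the remaining coordinates with weights in any one interval satisfy (11), and contribute at most $2R$. Lemma 4 now gives $H\le C\tau^rR$.

**Lower bound in (ii).** Fix an integer $b$ with $b(1-\alpha/r)\ge2$. In Lemma 5 take
$$m_j=N_{j-1}^b,\qquad \lambda_j=m_j^{1/r}\lambda_{j-1}.$$
Then $A_j=\lambda_j^r$, so all weights equal one. Since $\log N_j\le Cm_j^{\alpha/r}\log N_{j-1}$ and $m_j^{1-\alpha/r}\ge N_{j-1}^2$, condition (12) holds when $\lambda_1$ is large. We then also have $N_j\ge\lambda_j\ge2^{j-1}\lambda_1$. For a large fixed $\lambda_1$, Lemma 5 therefore gives
$$\frac{H(\Xi_J)}{R(\Xi_J)}\ge\frac{1-\varepsilon}{1+2\varepsilon}\,J\qquad\text{for all }J.$$

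To bound the dimension, note that (12) gives $\log N_j\le m_j\le n_{j-1}^b$. Hence $\log n_j\le n_{j-1}^{b+1}$, and so $\log(n_j^{b+2})\le n_{j-1}^{b+2}$. It follows that $\log^*n_J\le J+C_\varepsilon$. For every large $n$ we can thus choose $J\ge\log^*n-C_\varepsilon-2$ with $n_J\le n$. Appending zero coordinates changes neither $H$ nor $R$. Since $\varepsilon$ is arbitrary, $\Gamma_n\sim\log^*n$.

For the second assertion take $J=2$ and $\varepsilon=1/4$, and let $\lambda_1\to\infty$. Eventually $H/R\ge3/2$ and $H/D\ge\lambda_1^r/2$, while $\log\log n_2\le(b+1)\log N_1\le C\lambda_1^\alpha$.

**Lower bound in (iii).** Take $\varepsilon=1/2$ and all $\lambda_j$ equal to a large $\lambda$, so that all $N_j$ equal some $N$. Let $m_j=N^2$ and $J=\lfloor\lambda^r\rfloor$. Then (12) holds and $J^2N^{-1/2}\le1$. Lemma 5 gives $H\ge JA_J/2$ and $R\le CA_J$.

Also $n_J\le(2N^3)^J$, so $\log n_J\le C\lambda^{r+\alpha}$. Choose $\lambda=c(\log n)^{1/(r+\alpha)}$ with $c$ small, and append zero coordinates. This completes the proof.

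### 5.3.4 Proof of Theorem 4

Let $s=1-\delta$ with $\delta<1/2$. By self-decomposability we can generate $\xi$ with independent coordinates such that
$$y^\circ=sy+\xi=s\theta+z^\circ,$$
where $z^\circ$ has the law of $z$. Apply the given estimator to $y^\circ$, and call the result $t$. The errors $e_i=|t_i-s\theta_i|$ satisfy $\mathbb E\sum_iw_ie_i^r\le\rho(s\theta)\le\rho(\theta)$. For a large constant $K$, keep $y_i$ exactly when
$$|y_i^\circ|\ge K,\qquad |t_i|\ge\delta|y_i^\circ|,\qquad |y_i|\ge(1+\delta)|y_i^\circ|.$$

Suppose first that $|\theta_i|>1$. If the coordinate is kept, the error is $|z_i|$. Failure of the three conditions implies, respectively,
$$s|\theta_i|\le K+|z_i^\circ|,\qquad s^2|\theta_i|\le e_i+|z_i^\circ|,\qquad \delta^2|\theta_i|\le|z_i|+2|z_i^\circ|.$$
So the error never exceeds $s^{-2}e_i+C(1+|z_i|+|z_i^\circ|)$. For small $\delta$, its $r$th moment is at most $(1+\varepsilon)\mathbb Ee_i^r+C$.

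Suppose next that $|\theta_i|\le1$. For large $K$, keeping the coordinate forces $e_i\ge1$, $|z_i^\circ|\ge K-1$ and $|z_i|\ge(1+\delta/2)|z_i^\circ|$. Given $z_i^\circ=a$, the law of $\xi_i$ has density $f((a-\xi_i)/s)/(sf(a))$ with respect to its marginal law. Therefore
$$\mathbb E\big[|z_i|^rI\{|z_i|\ge(1+\delta/2)|a|\}\mid z_i^\circ=a\big]\le\sup_{|b|\ge(1+\delta/2)|a|}\frac{|b|^rf(b)}{sf(a)}.$$
By (8), this is at most one for $|a|\ge K-1$ when $K$ is large. Given $z^\circ$, the variables $e_i$ and $z_i$ are independent. The $r$th moment of the error is thus at most
$$|\theta_i|^r+\mathbb P(e_i\ge1)\le|\theta_i|^r+\mathbb Ee_i^r.$$
Multiplying the bounds by $w_i$ and summing proves the theorem.

## 5.4 Proofs of lemmas

### 5.4.1 Proof of Lemma 1

Let $\beta=(1+2\delta)/(1+\delta)>1$. For $t\ge0$, put $t'=\beta t+(K-1)/(1+\delta)$. Since $|y_i|\le|z_i|+1$, we have $\mathbb P(v_i>t)\le2\bar F(t')$. By (8), $\bar F(a)/\bar F(a/\beta)\to0$ as $a\to\infty$. For large $K$ this gives $2\bar F(t')\le\bar F(t'/\beta)\le\bar F(t)$, which is the first claim.

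Let $g_1$ and $g_2$ be the densities of $|y_i|$ and $(1+\delta)|z_i'|$. For $t\ge2$, (8) gives
$$\mathbb P(|y_i|=x_i\mid x_i=t)\le\frac{g_1(t)}{g_2(t)\,\mathbb P(|y_i|\le t)}\le Ce^{-c\psi(t)},$$
uniformly over $|\theta_i|\le1$. On the event $|y_i|=x_i=t$ we have $|z_i|\le t+1$. The conditional expectation in the lemma is therefore bounded in $t$.

### 5.4.2 Proof of Lemma 2

Define $\gamma$ by $(1-\delta/2)^\alpha=1-4\gamma$, and let $\phi(t)=\log(\|f\|_\infty/f(t))$. By (8), $\phi\le(1+\gamma)\psi+C$.

Let $i\in B$. If $|z_i|\le\delta u_i/2$, then $|y_i|\le(1-\delta/2)u_i$. Otherwise $|y_i|\le3|z_i|/\delta$. For large $\tau_0$ it follows that
$$\phi(y_i)\le(1-2\gamma)\psi(u_i)+\zeta_i,\qquad \zeta_i=C\psi(z_i)I\{|z_i|>\delta\tau/2\}. \tag{14}$$
Put $\eta=\mathbb E\,e^{(1-\gamma)\psi(z_1)}I\{|z_1|\ge\tau\}$. By (8), $\eta+\mathbb E\zeta_1\le Ce^{-c\tau^\alpha}$.

Let $\pi$ be the law of $u$. For a possible value $\tilde u$ with support $\tilde B$, define
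$$L(\tilde u)=\prod_{i\in\tilde B}\frac{f(y_i-(1-\delta)\tilde u_i)}{f(y_i)},\qquad g(\tilde u)=\sum_{i\in\tilde B}\{\gamma\psi(u_i)-\eta\},\qquad Z=\int L\,d\pi .$$
Note that $g$ involves the true vector $u$. The posterior distribution is $L\,d\pi/Z$. Jensen's inequality for the posterior gives
$$\sum_ip_i\{\gamma\psi(u_i)-\eta\}\le\log\int e^gL\,d\pi-\log Z. \tag{15}$$
All terms are integrable by (8). Also $\mathbb E\log Z\ge0$, because it is the Kullback–Leibler divergence of the law of $y$ from that of $z$.

Now condition on $u$ and $z_B$. For $i\notin B$ we have $y_i=z_i$, so the corresponding factors of $L$ are independent with mean one. For $i\in B\cap\tilde B$ the factor is at most $e^{\phi(y_i)}$. Conditional Jensen and (14) give
$$\mathbb E\log\int e^gL\,d\pi\le\mathbb E\sum_{i\in B}\zeta_i+\mathbb E\log\int\prod_{i\in\tilde B}e^{(1-\gamma)\psi(u_i)-\eta}\,\pi(d\tilde u). \tag{16}$$

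Since $u$ is hidden and its nonzero coordinates are at least $\tau$,
$$e^{(1-\gamma)\psi(u_i)}\le1+e^{(1-\gamma)\psi(z_i')}I\{|z_i'|\ge\tau\}.$$
The right sides are independent with mean $1+\eta\le e^\eta$. For each fixed $\tilde B$, the product in (16) therefore has mean at most one. By Jensen's inequality, the last term of (16) is nonpositive.

Take expectations in (15), and use $\mathbb E\sum_ip_i=\mathbb E|B|$. This yields
$$\gamma\,\mathbb E\sum_ip_i\psi(u_i)\le(\eta+\mathbb E\zeta_1)\,\mathbb E|B|.$$
Decreasing $c$ and increasing $\tau_0$ removes the constant factor.

### 5.4.3 Proof of Lemma 3

Use the prior $\mu=(1-\delta)u$, and let $c_*$ be the constant $c$ of Lemma 2. By that lemma and (11),
$$\mathbb E\sum_ip_iw_iu_i^r\le a\,\mathbb E|B|\le\tau^{-r}\,\mathbb E\ell(u). \tag{17}$$

For any real $t$, (9) gives $|\mu_i-t|^r\ge\mu_i^r/(1+\delta)-C_\delta|t|^r$. When $\mu_i=0$, the left side equals $|t|^r$. Hence
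$$\mathbb E[|\mu_i-t|^r\mid y]\ge\frac{\mathbb E[\mu_i^r\mid y]}{1+\delta}+\{1-(1+C_\delta)p_i\}|t|^r.$$
Considering separately the two signs of the term in braces, we get
$$\inf_t\mathbb E[|\mu_i-t|^r\mid y]\ge\frac{1-(1+C_\delta)p_i}{1+\delta}\,\mathbb E[\mu_i^r\mid y].$$
By (17), the Bayes risk is at least
$$\frac{(1-\delta)^r}{1+\delta}\{1-(1+C_\delta)\tau^{-r}\}\,\mathbb E\ell(u).$$
It is also at most $\mathbb E\rho(\mu)\le\mathbb E\rho(u)$. Choose $\delta$ small and then $\tau_0$ large.

### 5.4.4 Proof of Lemma 4

For $\theta\in\Theta$ we have $H\ge\mathbb E\ell(|\theta|\wedge|z|)\ge\bar F(1)d(\theta)$.

Next let $a_i=|\theta_i|\wedge1$, and use independent uniform priors on $\{0,a_i\}$. Coordinate $i$ has Bayes risk at least
$$\frac{w_i}2\Big(\frac{a_i}2\Big)^r\int\min\{f(t),f(t-a_i)\}\,dt\ge c\,w_ia_i^r.$$
Thus $R\ge c\,d(\theta)$.

### 5.4.5 Proof of Lemma 5

By induction, $\sup_{\Xi_j}\ell=jA_j$, and $D(\Xi_J)$ has the stated value.

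To bound $H$, choose the block whose leader has the largest absolute noise. That noise exceeds $\lambda_j$ with probability at least $1-e^{-\lambda_j}$. The choice is independent of the noise in the copies. Hence
$$H(\Xi_j)\ge(1-e^{-\lambda_j})A_j+m_jH(\Xi_{j-1}),$$
with the last term absent for $j=1$. It remains to bound $R$.

**Detecting the active block.** Put $q=\max(1,2/r)$, $c_0=2^{-q-3}$ and $C_*=16c_0^{-2}\varepsilon^{-2q}$. For a leader of $\Xi_j$ with mean $\mu$ and observation $Y$, consider
$$V=\mathbb E\cos(z_1/\lambda_j)-\cos(Y/\lambda_j).$$
For large $\lambda_0$, the symmetry of $f$ and the bound $|\mu|\le\lambda_j$ give
$$\mathbb EV=\mathbb E\cos(z_1/\lambda_j)\,\{1-\cos(\mu/\lambda_j)\}\ge\tfrac18(|\mu|/\lambda_j)^{rq}.$$

Define statistics recursively by
$$U_k=m_j^{-1/2}\sum_{l=1}^{m_j}T_{j-1}^{k,l},\qquad T_j=(2N_j)^{-1/2}\sum_{k=1}^{N_j}(V_k+U_k).$$
Here $V_k$ is computed from the leader of block $k$, and $T_{j-1}^{k,l}$ is $T_{j-1}$ computed from copy $l$ in that block. For $j=1$ set $U_k=0$.

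Each statistic is a constant plus a linear combination of independent cosines, with squared coefficients summing to at most one. By Hoeffding's inequality, each tail at distance $t$ from its mean has probability at most $e^{-t^2/2}$. The mean is zero when the parameters involved vanish.

We claim that, for $\theta\in\Xi_j$,
$$\mathbb E_\theta T_j\ge c_0N_j^{-1/2}\,(\ell(\theta)/A_j)^q. \tag{18}$$
Let $k$ be the active block, chosen arbitrarily if $\theta=0$. Write $\ell(\theta)/A_j=a_0+a_1$, where $a_0\le1$ comes from the leader. The term $a_1$ is the average of $\ell/A_{j-1}$ over the copies, and is zero for $j=1$. For $j\ge2$, the induction hypothesis, Jensen's inequality and (12) give
$$\mathbb EU_k\ge c_0(m_j/N_{j-1})^{1/2}a_1^q\ge4\sqrt{\log N_j}\,(a_1/\varepsilon)^q. \tag{19}$$
Thus, for every $j$, $\mathbb E(V_k+U_k)\ge(a_0^q+a_1^q)/8\ge2^{-q-2}(a_0+a_1)^q$. This proves (18).

**The estimator.** On $\Xi_1$ use the zero estimator. On $\Xi_j$, flag every block whose statistic $U$ exceeds $2\sqrt{\log N_j}$. If exactly one block is flagged, estimate its leader by the observation truncated to $[-\lambda_j,\lambda_j]$. Apply the estimator for $\Xi_{j-1}$ to each of its copies, and use zero elsewhere. If the number of flagged blocks is not one, return zero.

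The estimate lies in $\Xi_j$, so its loss is at most $CjA_j$. Let $e_j$ be its maximum risk divided by $A_j$. Then $e_1=1$.

An inactive block is flagged with total probability at most $1/N_j$. If $a_1>\varepsilon$, then by (19) the active block is missed with probability at most $N_j^{-2}$. Outside these two events, the loss divided by $A_j$ is at most
$$\max(1+\varepsilon,\ X_0+X_1).$$
Here $X_0$ and $X_1$ are the normalized losses that the leader and the copies would incur if the active block were the one chosen.

We have $\mathbb EX_0\le C\lambda_j^{-r}$. The variable $X_1$ is an average of $m_j$ independent variables in $[0,Cj]$, each with mean at most $e_{j-1}$. So $\mathbb E(X_1-e_{j-1})_+\le Cjm_j^{-1/2}$. Consequently,
$$e_j\le\max(1+\varepsilon,e_{j-1})+C\big(\lambda_j^{-r}+jm_j^{-1/2}+jN_j^{-1}\big).$$
Iterating this bound and using $m_j\ge N_{j-1}$ proves the lemma.

### 5.4.6 Proof of Corollary 1

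Write $|z_i|=h(|g_i|)$, where $g$ is a standard normal vector and $h$ is the increasing quantile transform. By (8), $h(t)\sim(\alpha t^2/2)^{1/\alpha}$. Hence
$$h(a+b)\le(1+\delta)h(a)+C(1+b^{2/\alpha}),\qquad a,b\ge0.$$
Let $F_j(g)=\sup_{\theta\in\Theta_j}\ell(|\theta|\wedge h(|g|))$ and $s=\max(1,r/\alpha)$. Apply (9), treating separately the coordinates with $|g_i-g_i'|\le1$ and the others. This gives, for all $g,g'$,
$$F_j(g)\le(1+\delta)^{r+1}F_j(g')+C_1\{D(\Theta_j)+\|g-g'\|_2^{2s}\}. \tag{20}$$

By Markov's inequality, the set $E_j=\{F_j\le(1+\delta)H(\Theta_j)\}$ has Gaussian measure at least $\delta/(1+\delta)$. Let $\Delta_j$ be the Euclidean distance from $g$ to $E_j$. The concentration inequality of Maurey (1991) states that $\mathbb Ee^{\Delta_j^2/4}\le1/\mathbb P(g\in E_j)$. Since $t^{2s}\le Ce^{t^2/8}$,
$$\mathbb E\,\Delta_j^{2s}I\{\Delta_j^2>16\log(j+1)\}\le C(j+1)^{-2}.$$

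Put
$$b_j=(1+\delta)^{r+2}H(\Theta_j)+C_1\{D(\Theta_j)+[16\log(j+1)]^s\},\qquad \rho(\theta)=\inf\{b_j:\theta\in\Theta_j\}.$$
Then $\rho$ is a benchmark, and (20) gives $H(\rho)\le\sum_j\mathbb E(F_j-b_j)_+\le C$. Take $\delta$ small and apply Theorem 2(i) with $\varepsilon/2$.

### 5.4.7 Proofs of Propositions 1 and 2

In each case it suffices to evaluate $H$, since the value obtained satisfies (7).

**Proposition 1.** Let $k=\max_{S\in\mathcal S}|S|$. Jensen's inequality gives
$$(1-\delta)H/\alpha\le\log|\mathcal S|+k\log\mathbb Ee^{(1-\delta)\psi(z_1)}.$$
For the converse we use Theorem 3.1 of Barvinok and Samorodnitsky (2007). It states that, for independent standard logistic variables $\gamma_i$ and any nonempty family $\mathcal S$,
$$\log|\mathcal S|\le\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}\gamma_i.$$
By (8), $\gamma_i$ is stochastically smaller than $(1+\delta)\psi(z_i)+C$. Hence $\log|\mathcal S|\le(1+\delta)H/\alpha+Ck$. Since $\delta$ is arbitrary, $H\sim\alpha\log|\mathcal S|$.

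**Proposition 2.** Give edge $e$ the score $\psi(z_e)/\log N$. Divide the $N$ vertices into $V$ nearly equal classes, one for each vertex of the fixed graph.

For each edge of a maximum matching, choose the edge of highest score between the two corresponding classes. Its score tends to $2$ in probability. Every unmatched vertex has a matched neighbor. Choose its image within its class to maximize the score of the edge to that neighbor. This score tends to $1$ in probability. The resulting copy gives the lower bound on $H$.

For the upper bound, use Chernoff's inequality and a union bound. With probability tending to one, every set of edges covering $V'\le V$ vertices has total score at most $(1+\delta)V'$.

Any $j$ edges of a copy form at most $\min(j,\nu)$ connected components, so they cover at most $\min(2j,\,j+\nu,\,V)$ vertices. On the event above, the scores of each copy, divided by $1+\delta$, are therefore weakly majorized by a vector of $\nu$ twos, $V-2\nu$ ones and zeros. Since $t^{r/\alpha}$ is convex and increasing,
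$$\max_{S\in\mathcal S}\sum_{e\in S}|z_e|^r\le\big(2^{r/\alpha}\nu+V-2\nu\big)\{(1+\delta)\alpha\log N\}^{r/\alpha}.$$
The complementary event contributes $o((\log N)^{r/\alpha})$ to $H$, by the Cauchy–Schwarz inequality and $\mathbb E\max_e|z_e|^{2r}=O((\log N)^{2r/\alpha})$. Letting $\delta\to0$ finishes the proof.
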